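\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\F}{{\rm F}}
\newcommand{\op}{{\rm S}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\begin{center}
{\Large\bf Tensor Factor Models below the Unfolding Threshold\\[3pt] with Only Two Noise Moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

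\begin{abstract}
We estimate the loading spaces of a Tucker factor model from a time series of $T$ tensors of order $K\ge2$ with $d$ entries each. The existing bounds for the TIPUP estimator and its iterated versions assume Gaussian noise. They require $T$ to exceed a large multiple of $d(\sigma/\lambda)^4$, where $\lambda/\sigma$ is the signal-to-noise ratio. We assume only that, given the factors, the noise is centered, independent over time, and has covariance at most $\sigma^2I$. We construct estimators of level $\ell$ whose cost is polynomial in $T$ and $d^\ell$.

Take known fixed ranks, equal mode dimensions $p$, and stationary ergodic factors of common strength with four moments and nondegenerate autocovariances. Our first estimator attains the Gaussian oracle rate in probability when $T\gg(\sigma/\lambda)^4d/\ell^{K-1}+(\sigma/\lambda)^2p+\ell^2\log^3p$ and $\ell^{K+1}\log^3p\le d$. If $T\gg\log^3p$, any fixed fraction of $d(\sigma/\lambda)^4$ observations suffices in polynomial time, at any fixed confidence level. A second estimator, which needs bounds on the noise and signal sizes, covers all $\ell\le p$ when $T\gg\{(\sigma/\lambda)^4d/\ell^{K-1}+p\}\log(e+p/\ell)$. A lower bound for low-degree polynomial tests has the same dependence on $d$ and $\ell$.
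\end{abstract}

\section{Introduction}

Trade flows, traffic counts and panels of economic indicators arrive as sequences of large arrays. Chen, Yang and Zhang (2022), hereafter CYZ, describe a sequence of $d_1\times\cdots\times d_K$ arrays as a dynamic signal of low Tucker rank plus noise. The noise is white in time but may be correlated across entries. Their model extends those of Lam and Yao (2012) for vectors and Wang, Liu and Chen (2019) for matrices.

CYZ estimate the mode-$k$ loading space by two unfoldings of the lagged cross-products, TOPUP and TIPUP. Let $d=\prod_kd_k$. For fixed ranks, signal strength $\lambda$ and noise level $\sigma$, the sharper of their two error bounds, the one for TIPUP, is of order
\begin{equation}\label{old}
\frac{\sigma\sqrt{d_k}}{\lambda\sqrt T}+\frac{\sigma^2\sqrt d}{\lambda^2\sqrt T}.
\end{equation}
It assumes that the noise is Gaussian and that the factor autocovariances do not cancel in a partial trace. Han, Chen, Yang and Zhang (2024) iterate these procedures and obtain the oracle rate
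\begin{equation}\label{oracle}
R=\frac{\sigma(\sigma+\lambda)\sqrt{d_k}}{\lambda^2\sqrt T},
\end{equation}
which they match with a minimax lower bound. To our knowledge theirs is the best guarantee for this model. They also work with Gaussian noise, and their best starting value is TIPUP. They therefore need $T$ to exceed a large multiple of $d(\sigma/\lambda)^4$, which we call the unfolding threshold. Under a hypergraphic planted clique hypothesis, they show that polynomial-time estimators cannot lower the exponent of $d$ in this threshold.

We improve these results in two respects. First, we remove Gaussianity and keep only the bound on the noise covariance. No moment of the noise beyond the second is needed, its entries may depend on each other arbitrarily, and the rate \eqref{oracle} acquires no logarithm. Second, at a cost polynomial in $T$ and $d^\ell$, we replace $d$ in the threshold by
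\begin{equation}\label{N}
N_\ell=N_\ell(d_1,\dots,d_K)=\ell\Big\{\prod_{m=1}^K\Big(1+\frac{d_m}\ell\Big)-1\Big\}
=\sum_{\emptyset\ne S\subseteq\{1,\dots,K\}}\ell^{1-|S|}\prod_{m\in S}d_m .
\end{equation}
This is of order $d/\ell^{K-1}$ for $\ell\le\min_md_m$, and of order $\max_md_m$ at $\ell=\max_md_m$. Both improvements hold at once, and signal cancellation is allowed. The price is an additional sample size condition involving the fourth moment of the factors. For fixed $\ell$ and factors of common strength it reads $T\gg\log^3d$. Section 5 gives the precise statements and their limits.

Tradeoffs between running time and signal strength are known in rank-one tensor PCA (Bhattiprolu, Guruswami and Lee, 2017; Wein, El Alaoui and Moore, 2019; Hastings, 2020). Li (2025) and Kothari and Xu (2025) removed a logarithmic loss there, and Schmidhuber and Hastings (2026) did so for $k$XOR. Ding, Hopkins and Steurer (2020) and Auddy and Yuan (2022) treat heavy tails. These works concern a single spike observed in independent noise entries. The error in a lagged cross-product is instead quadratic in vectors of unknown dependence and contains products of signal and noise. The signal also has a general core. Other work on tensor time series uses contemporaneous covariances under different assumptions (Chen and Lam, 2024; Barigozzi, Cho and Maeng, 2024), or a CP structure (Chang, Huang, Yao and Yu, 2026).

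Several of our tools are borrowed. Barvinok (2002) approximates the maximum of a multilinear form by a high moment. The polynomials that arise in this way are related to those of Kunisky, Moore and Wein (2024) and Li (2025). Ding, Hopkins and Steurer (2020) use the fact that the variance of a multilinear statistic involves only two moments. Recursion on a subspace of half the dimension appears in Lai, Rao and Vempala (2016), and our volume argument adapts one of Awerbuch and Kleinberg (2008). Our second method combines the lifted matrices of Wein, El Alaoui and Moore (2019) and Hastings (2020) with the truncation of Minsker (2018). The main new step is Lemma \ref{round}. It shows, from second moments alone, that one mode of a noisy low-rank tensor can be halved with little loss of signal.

Sections 2 and 3 fix the notation and the model. Section 4 describes the estimators and Section 5 states their properties. The proofs are in Appendix A.

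\section{Preliminary: tensor notation}

We write $\otimes$ for the tensor product, $\odot$ for the Kronecker product, $\times_i$ for the mode-$i$ product and $\mat_i$ for the mode-$i$ unfolding. Kronecker factors are ordered to agree with the unfolding. The Frobenius and spectral norms are $\|\cdot\|_\F$ and $\|\cdot\|_\op$. The $m$-th singular value of a matrix is $\sv_m$, and ${\rm PLSVD}_m$ is the projection onto its first $m$ left singular vectors, with ${\rm PLSVD}_0=0$. For a random variable, $\|\cdot\|_\ell$ is the $L^\ell$ norm. A tensor $\cZ$ is \emph{supported on} projections $(P_i)$ if $\cZ\times_iP_i=\cZ$ for all $i$.

\section{The Tensor Factor Model}

We observe
\[
\cX_t=\cM_t+\cE_t,\qquad \cM_t=\cF_t\times_1A_1\times_2\cdots\times_KA_K,\qquad t=1,\dots,T,
\]
where $K\ge2$, $d_m\ge2$, and $A_m$ is a $d_m\times r_m$ matrix of known rank $r_m$. Let $P_m$ be the projection onto its column space. We fix a mode $k$ and estimate $P_k$. Put $r=\prod_mr_m$, $d_{\max}=\max_md_m$ and $L=\lceil\log_2d_{\max}\rceil$. For tensors of order $2K$ we set $(d_{K+m},r_{K+m},P_{K+m})=(d_m,r_m,P_m)$.

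Fix $1\le h_0\le T/4$ and define
\[
\Theta_h=\sum_{t=h+1}^T\frac{\cM_{t-h}\otimes\cM_t}{T-h},\qquad
\boldsymbol\Theta=\big(\mat_k(\Theta_1),\dots,\mat_k(\Theta_{h_0})\big),\qquad \tau_m=\sv_m(\boldsymbol\Theta).
\]
The signal strength is $\lambda_k=(h_0^{-1/2}\tau_{r_k})^{1/2}$, assumed positive. CYZ use this quantity for TOPUP, and it is not subject to cancellation. By Cauchy--Schwarz, their TIPUP strength satisfies $(\lambda_k^*)^2\le(r/r_k)^{1/2}\lambda_k^2$. It can vanish when $\lambda_k$ does not. We measure the overall size of the signal by
\[
\nu^2=\frac1T\sum_{t=1}^T\|\cM_t\|_\F^2,\qquad \kappa^4=\frac1T\sum_{t=1}^T\|\cM_t\|_\F^4,\qquad\text{so that }\nu\le\kappa .
\]

\section{Estimation procedures}

The estimator collects $2r_k$ vectors that lie close to the loading space. Each vector comes from a search for signal outside the directions already found. Every step uses fresh observations.

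\medskip\noindent{\bf Random blocks.}
There are $J=2r_kh_0$ stages $(j,h)$, with $j\le2r_k$ and $h\le h_0$. Each stage has a list of blocks $b$, whose weights $w_b$ sum to at most one. One of them is an \emph{evaluation block} of weight $1/2$. The others belong to the search.

Give the time points i.i.d.\ labels, independent of the data. For each stage, the label ``anchor of this stage'' has probability $1/(2J)$, and the label ``block $b$ of this stage'' has probability $w_b/(2J)$. With the remaining probability the point is unused. For a block $b$ of stage $(j,h)$, let $I_b$ be the set of $t>h$ such that $t$ is labelled $b$ and $t-h$ is an anchor of that stage. Put
\[
\cY_b=\sum_{t\in I_b}\frac{\cX_{t-h}\otimes\cX_t}{\pi_b(T-h)},\qquad \pi_b=\frac{w_b}{4J^2}.
\]
No observation appears in more than one product.

\medskip\noindent{\bf Collecting directions.}
For $j=1,\dots,2r_k$, do the following.
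\begin{enumerate}
\item Let $\Pi_j={\rm PLSVD}_{m_j}(y_1,\dots,y_{j-1})$, where $m_j=\min(j,r_k)-1$.
\item For each $h\le h_0$, run search (i) or (ii) below in stage $(j,h)$ with $\Pi=\Pi_j$. It returns a matrix $B_{j,h}$ with $d^2/d_k$ rows and $\|B_{j,h}\|_\F\le1$. Put $Z_{j,h}=\mat_k(\cY_0)B_{j,h}$, where $\cY_0$ is the evaluation block of the stage.
\item Choose a lag $h$ and a unit vector $z$ that maximize $\|(I-\Pi_j)Z_{j,h}z\|_2$, and set $y_j=Z_{j,h}z$.
\end{enumerate}
The estimator is $\widehat P_k={\rm PLSVD}_{r_k}(y_1,\dots,y_{2r_k})$.

\medskip\noindent{\bf (i) Halving method.}
Let $\ell\ge2$ be even. For $i\le2K$ we keep a $d_i\times n_i$ matrix $V_i$ with orthonormal columns, starting from $V_i=I$. There are $L$ sweeps, and sweep $s$ has one round for each mode $i=1,\dots,2K$. A round has $\ell$ blocks of its own, numbered $1,\dots,\ell$, with weights
\[
w_1=w_2=\omega_s,\qquad w_3=\dots=w_\ell=\omega_s/\ell,\qquad \omega_s=\frac{2^{-s/2}+1/L}{48K}.
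\]
The weights of all rounds sum to less than $1/2$.

In the round for mode $i$, compress each block to $\widetilde\cY_b=\{\cY_b\times_k(I-\Pi)\}\times_{m=1}^{2K}V_m^\top$. Let $g_m\sim N(0,I_{n_m}/\ell)$ be independent. Write $G=g_1\otimes\cdots\otimes g_{2K}$ and $v(\cZ)=\cZ\times_{m\ne i}g_m^\top\in\R^{n_i}$. Compute
\begin{equation}\label{W}
W=\E_g\Big[v(\widetilde\cY_1)\,v(\widetilde\cY_2)^\top\prod_{b=3}^\ell\langle\widetilde\cY_b,G\rangle\Big].
\end{equation}
Let $U$ hold the first $r_i+\lfloor(n_i-r_i)/2\rfloor$ left singular vectors of $W$, and replace $V_i$ by $V_iU$.

After $L$ sweeps, $n_i=r_i$ for all $i$. Return $\odot_{i\ne k}V_i$, scaled to Frobenius norm one. This method needs no knowledge of the noise level or the signal size.

\medskip\noindent{\bf (ii) Lifting method.}
Let $1\le\ell\le d_{\max}$. Split $\{1,\dots,K\}$ into sets $S'$ and $S''$, and let $D'$ and $D''$ be the products of $1+d_m/\ell$ over them. Assign the modes one at a time to the side with the smaller current product. Then $D'$ and $D''$ differ by a factor of at most $1+d_{\max}/\ell$.

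Let $\partial_{i,a}$ map symmetric order-$\ell$ tensors over $\R^{d_i}$ to symmetric tensors of order $\ell-1$, by contraction with the $a$-th coordinate vector. We write it as a matrix in orthonormal bases. Put $M_{i,a}=\partial_{i,a}$ if $i\in S'$ or $i-K\in S''$, and $M_{i,a}=\partial_{i,a}^\top$ otherwise. Define
\[
H(\cZ)=\sum_{a_1,\dots,a_{2K}}\cZ_{a_1\cdots a_{2K}}\,M_{1,a_1}\odot\cdots\odot M_{2K,a_{2K}}.
\]
With the noise level $\sigma$ of Condition A$'$ below, set
\begin{equation}\label{Xi}
\Xi=(\sigma^4N_\ell+\kappa^4d_{\max})\log(e+d_{\max}/\ell),\qquad
\vartheta=\frac{\ell\log(e+d_{\max}/\ell)}{\sqrt{T\Xi}}.
\end{equation}
Let $\psi(x)=\log(1+x+x^2/2)$ act on the singular values of a matrix. Using one block $b$ of weight $1/2$, compute
\[
\widehat H=\sum_{t\in I_b}\frac{\psi(\vartheta H_t)}{\vartheta\,\pi_b(T-h)},\qquad
H_t=H\big(\{\cX_{t-h}\times_k(I-\Pi)\}\otimes\cX_t\big).
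\]
Let $\phi_1,\phi_2$ be its leading left and right singular vectors. Define the tensor $\Omega$ by $\langle\cZ,\Omega\rangle=\phi_1^\top H(\cZ)\phi_2$ for all $\cZ$, and return $\mat_k(\Omega)^\top$.

\medskip\noindent{\bf Remark: Cost.}
Expanding \eqref{W} in coordinates gives at most $d^{2\ell}$ terms, each with an explicit Gaussian moment as its coefficient. The matrices $H_t$ have at most $d^{2\ell}$ rows and columns. Both estimators thus have cost polynomial in $T$ and $d^\ell$. For $\ell=2$, \eqref{W} is a split-sample form of the TOPUP Gram matrix.

\section{Theoretical Results}

Let $\bE$ and $\bP$ denote expectation and probability given the factor process. They include the randomness of the labels. Our noise condition is Condition A of CYZ without Gaussianity.

\medskip\noindent{\bf Condition A$'$:}
{\it Given the factor process, the $\cE_t$ are independent with mean zero, and $\bE\langle\cE_t,\cZ\rangle^2\le\sigma^2\|\cZ\|_\F^2$ for all $t$ and all fixed tensors $\cZ$.}

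\medskip
Throughout, $C$ and $1/c$ denote positive numbers bounded by a power of $2h_0r$ whose exponent depends only on $K$. They may change from line to line. In particular they do not depend on $\ell$, on $T$ or on the $d_m$. The general form of the rate \eqref{oracle} is
\[
R_k=\frac{\sigma(\sigma+\nu)\sqrt{d_k}}{\lambda_k^2\sqrt T}.
\]

\noindent{\bf Theoretical property of the halving method.}

\begin{theorem}\label{th1}
Suppose Condition A$'$ holds and $\ell\ge2$ is even. Let
\begin{equation}\label{eps}
\varepsilon^2=\frac{\sigma^4N_\ell+\sigma^2\nu^2d_{\max}+(\sigma^4+\kappa^4)\ell^2L^3}{\lambda_k^4\,T}.
\end{equation}
For the estimator based on the halving method, there is an event $\mathcal A$ such that
\begin{equation}\label{main}
\bP(\mathcal A^c)\le C\varepsilon,\qquad
\bE\big[\|\widehat P_k-P_k\|_\op^2\,1_{\mathcal A}\big]\le CR_k^2 .
\end{equation}
Consequently $\bE\|\widehat P_k-P_k\|_\op\le C\varepsilon$.
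\end{theorem}

The last bound is the counterpart of Theorem 2 of CYZ. It has $\sigma^2\sqrt{N_\ell}$ in place of $\sigma^2\sqrt d$, and $\lambda_k$ in place of $\lambda_k^*$. By \eqref{main}, the error is in fact of the smaller order $R_k$ once $\varepsilon$ is small. As in CYZ, the factor path need not be stationary.

\medskip\noindent{\bf Theoretical property of the lifting method.}
The term $\ell^2L^3$ in \eqref{eps} limits the useful range of $\ell$. The second method covers all levels, with a logarithmic loss that disappears when $\ell\asymp d_{\max}$.

\begin{theorem}\label{th2}
Suppose Condition A$'$ holds and $1\le\ell\le d_{\max}$. For the estimator based on the lifting method, the conclusions of Theorem \ref{th1} hold with $\varepsilon^2=\Xi/(\lambda_k^4T)$. Known upper bounds may be used for $\sigma$ and $\kappa$, in both \eqref{Xi} and the conclusions.
\end{theorem}

The bounds are easiest to read in the following setting.

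\medskip\noindent{\bf Condition B$'$:}
{\it The numbers $K$, $h_0$ and $r_m$ are fixed, and $d_1=\dots=d_K=p\to\infty$. The signal is $\cM_t=\lambda\,\cF_t\times_{m=1}^KU_m$ with orthonormal $U_m$. Here $\cF_t$ is a fixed stationary ergodic process with $\E\|\cF_t\|_\F^4<\infty$, and $(\mat_k\E[\cF_{t-h}\otimes\cF_t],\,h\le h_0)$ has rank $r_k$. The quantities $T$, $\lambda$ and $\sigma$ may depend on $p$.}

\begin{coro}\label{c1}
Suppose Conditions A$'$ and B$'$ hold and $T/\log^3p\to\infty$. For all $a,\alpha>0$ there are a fixed even level $\ell$ and a constant $C_\alpha$ with the following property. If $T\ge a\,d(\sigma/\lambda)^4$, then $R\to0$, and the halving estimator, which runs in polynomial time, satisfies
\[
\liminf_{p\to\infty}\mathbb P\big(\|\widehat P_k-P_k\|_\op\le C_\alpha R\big)\ge1-\alpha .
\]
\end{coro}

\begin{coro}\label{c2}
Suppose Conditions A$'$ and B$'$ hold. Then $\|\widehat P_k-P_k\|_\op=O_P(R)$ and $R\to0$ in each of the following cases.
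\begin{enumerate}
\item[(i)] The halving method is used, $\ell$ is even, $\ell^{K+1}\log^3p\le d$, and
\[
T\gg(\sigma/\lambda)^4d/\ell^{K-1}+(\sigma/\lambda)^2p+\ell^2\log^3p .
\]
\item[(ii)] The lifting method is used with upper bounds of the right order on $\sigma$ and $\kappa$, $\ell\le p$, and
\[
T\gg\{(\sigma/\lambda)^4d/\ell^{K-1}+p\}\log(e+p/\ell).
\]
\end{enumerate}
\end{coro}

For example, let $\lambda\asymp\sigma$ and $T=d^{1-\delta}$ with $0<\delta<1-1/K$. The bound \eqref{old} then diverges. Corollary \ref{c2}(ii) with $\ell\asymp d^{\delta/(K-1)}\log^2d$ gives the rate $\sqrt{p/T}$ in time $\exp\{O(d^{\delta/(K-1)}\log^3d)\}$.

\medskip\noindent{\bf A lower bound for polynomial tests.}
Let $\mathbb P_0$ be the law of pure noise with i.i.d.\ $N(0,\sigma^2)$ entries. Let $\mathbb P_1$ be the law of $\cX_t=\lambda f_t\,u_1\otimes\cdots\otimes u_K+\cE_t$ with the same noise. Here the $u_m$ are uniform on their unit spheres, $f_t$ is a stationary Gaussian AR(1) series with coefficient $1/2$ and variance one, and all of these are independent.

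\begin{theorem}\label{th3}
Let $1\le\ell\le T$ and suppose $\delta=37\cdot2^K\lambda^4T/(\sigma^4N_\ell)<1$. Every polynomial $\varphi$ of degree at most $2\ell$ in the observations satisfies
\[
(\E_1\varphi-\E_0\varphi)^2\le\frac{\delta}{1-\delta}\,{\rm Var}_0(\varphi).
\]
\end{theorem}

The statistic \eqref{W} has degree $2\ell$ in the observations of its round. Theorem \ref{th3} says that this degree cannot even separate signal from noise when $\lambda^4T\ll\sigma^4N_\ell$. It follows from the standard calculation of Kunisky, Wein and Bandeira (2022). It is evidence that $N_\ell$ is the right quantity, not a lower bound for all algorithms.

\medskip\noindent{\bf Remark: Comparison with earlier bounds.}
Our bounds do not dominate the Gaussian theory in every regime. The dependence on the ranks is polynomial but not optimized. The cross term in \eqref{eps} has $d_{\max}$ where \eqref{old} has $d_k$. The term in $\kappa^4$ matters for very short series and for factors of very unequal strength. The failure probability $C\varepsilon$ is not exponentially small. Finally, a fixed $\ell$ lowers the threshold by an arbitrary constant factor, while lowering it by a power of $d$ takes superpolynomial time. This agrees with the hardness result of Han et al.\ (2024).

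\section*{References}
\begingroup\small\parindent0pt\parskip2pt
Auddy, A. and Yuan, M. (2022). On estimating rank-one spiked tensors in the presence of heavy tailed errors. {\it IEEE Trans. Inform. Theory} 68.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. {\it J. Comput. System Sci.} 74.

Barigozzi, M., Cho, H. and Maeng, H. (2024). Tail-robust factor modelling of vector and tensor time series in high dimensions. Preprint.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. {\it Found. Comput. Math.} 2.

Bhattiprolu, V., Guruswami, V. and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. {\it APPROX/RANDOM}.

Chang, J., Huang, G., Yao, Q. and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.

Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. {\it J. Amer. Statist. Assoc.} 117. arXiv:1905.07530.

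Chen, W. and Lam, C. (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. {\it Ann. Statist.} 52.

Ding, J., Hopkins, S. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. {\it NeurIPS}.

Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. {\it Theory Comput.} 16.

Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. {\it Ann. Statist.} 52, 2641--2667.

Hastings, M. (2020). Classical and quantum algorithms for tensor principal component analysis. {\it Quantum} 4.

Kothari, P. and Xu, J. (2025). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.

Kunisky, D., Moore, C. and Wein, A. (2024). Tensor cumulants for statistical inference on invariant distributions. {\it FOCS}.

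Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In {\it Mathematical Analysis, its Applications and Computation}, Springer.

Lai, K., Rao, A. and Vempala, S. (2016). Agnostic estimation of mean and covariance. {\it FOCS}.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. {\it Ann. Statist.} 40.

Li, Z. (2025). A smooth computational transition in tensor PCA. arXiv:2509.09904.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. {\it Ann. Statist.} 46.

Schmidhuber, A. and Hastings, M. (2026). The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. {\it J. Econometrics} 208.

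Wein, A., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. {\it FOCS}.
\par\endgroup

\section*{Appendix A: Proof of the theorems}

Until the proof of the corollaries we condition on the factors and write $\E$ for $\bE$. We first describe the blocks, then one round of halving, and then the two searches.

For projections $P_1,\dots,P_{2K}$, define the operator
\begin{equation}\label{Gamma}
\Gamma=\big(\sigma^2I+\nu^2\odot_{m\le K}P_m\big)\odot\big(\sigma^2I+\nu^2\odot_{m>K}P_m\big)
\end{equation}
on tensors of order $2K$.

\begin{lemma}\label{blocks}
Given the labels, the $\cY_b$ are independent. A block of lag $h$ has conditional mean $\Theta_h+\cD_b$ and conditional covariance at most $\gamma_b\Gamma$. Here $\cD_b$ is supported on $(P_i)$, the pair $(\cD_b,\gamma_b)$ depends only on the labels, and
\[
\E\gamma_b\le\frac C{w_bT},\qquad \E\|\cD_b\|_\F^2\le\frac{C\kappa^4}{w_bT}.
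\]
If each mode is multiplied by a fixed matrix of norm at most one, the support and covariance statements remain true. They hold with the same $\gamma_b$ and with new projections of ranks at most $r_i$.
\end{lemma}

\begin{proof}
Independence holds because no observation is used twice. Let $x,x'$ be independent vectors with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$. The covariance of $x\otimes x'$ is $\Sigma\odot\Sigma'+\mu\mu^\top\odot\Sigma'+\Sigma\odot\mu'\mu'^\top$. We may therefore take
\[
\gamma_b=\{\pi_b(T-h)\}^{-2}\sum_{t\in I_b}\big\{1+(\|\cM_{t-h}\|_\F^2+\|\cM_t\|_\F^2)/\nu^2\big\}.
\]
The first bound follows because each $t>h$ lies in $I_b$ with probability $\pi_b$.

Let $\chi_t=1\{t\in I_b\}/\pi_b-1$. These variables are centered with variance $1/\pi_b-1$. Their covariance is $-1$ at distance $h$ and zero at other positive distances. Since $\cD_b=(T-h)^{-1}\sum_t\chi_t\,\cM_{t-h}\otimes\cM_t$,
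\[
\E\|\cD_b\|_\F^2\le\frac{2}{\pi_b(T-h)^2}\sum_t\|\cM_{t-h}\|_\F^2\|\cM_t\|_\F^2\le\frac{2T\kappa^4}{\pi_b(T-h)^2}.
\]
Finally, if $\|A\|_\op\le1$, then $AA^\top\preceq I$, and $AP_iA^\top$ is dominated by the projection onto its range.
\end{proof}

For even $\ell$ we measure signal by the norm $|\Theta|_\ell=\|\langle\Theta,G\rangle\|_\ell$. Suppose $\Theta$ is supported on projections $P_m$ of ranks at most $r_m$, and let $Z=\prod_{m\le2K}\max(1,\|P_mg_m\|_2)$. Chi-square moments give $\E\|P_mg_m\|_2^\ell\le(1+r_m/\ell)^{\ell/2}$. Hence
\begin{equation}\label{Z}
\|Z\|_\ell\le C,\qquad |\langle\Theta,G\rangle|\le Z\|\Theta\|_\F,\qquad \|v(\Theta)\|_2\le Z\|\Theta\|_\F .
\end{equation}
The core of $\Theta$ has at most $r^2$ entries, so there are unit vectors $u_m$ with $\langle\Theta,\otimes_mu_m\rangle\ge\|\Theta\|_\F/r$. Condition on the variables $u_m^\top g_m$ and apply Jensen's inequality. Since $\E(u_m^\top g_m)^\ell=(\ell-1)!!\,\ell^{-\ell/2}\ge(2e)^{-\ell/2}$, we obtain
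\begin{equation}\label{equiv}
c\|\Theta\|_\F\le|\Theta|_\ell\le C\|\Theta\|_\F .
\end{equation}

\begin{lemma}\label{round}
Let $\ell\ge2$ be even and $r_m\le n_m\le\bar n_m$ for $m\le2K$, where $\bar n_{K+m}=\bar n_m$. Let $\Theta,\cD_1,\dots,\cD_\ell\in\R^{n_1\times\cdots\times n_{2K}}$ be supported on projections $P_m$ of ranks at most $r_m$. Let $\widetilde\cY_1,\dots,\widetilde\cY_\ell$ be independent, with means $\Theta+\cD_b$ and covariances at most $\gamma_b\Gamma$. Define
\begin{align*}
\beta&=\|\cD_1\|_\F+\|\cD_2\|_\F+\Big\|\sum_{b\ge3}\cD_b\Big\|_\F+\Big(\sum_{b\ge3}\|\cD_b\|_\F^2\Big)^{1/2},
&\gamma&=\gamma_1+\gamma_2+\ell^{-2}\sum_{b\ge3}\gamma_b,\\
\Phi&=\sigma^4N_\ell(\bar n_1,\dots,\bar n_K)+\sigma^2\nu^2\max_m\bar n_m+(\sigma^4+\nu^4)\ell^2,
&\eta&=\beta+\sqrt{\gamma\Phi}.
\end{align*}
Then the matrix $U$ computed from \eqref{W} in mode $i$ satisfies
\[
|\Theta\times_iU^\top|_\ell\le|\Theta|_\ell,\qquad \E\big[\,|\Theta|_\ell-|\Theta\times_iU^\top|_\ell\,\big]\le C\eta .
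\]
\end{lemma}

\begin{proof}
Write $\theta=|\Theta|_\ell$, $v=v(\Theta)$ and $x=\langle\Theta,G\rangle=g_i^\top v$. Let $Q=\E_g[vv^\top x^{\ell-2}]$. Integrating out $g_i$, with $a_\ell=(\ell-1)!!\,\ell^{-\ell/2}$, gives
\begin{equation}\label{Q}
\theta^\ell=a_\ell\E_g\|v\|_2^\ell,\qquad
|\Theta\times_iU^\top|_\ell^\ell=a_\ell\E_g\|U^\top v\|_2^\ell,\qquad
Q=\frac{\ell a_\ell}{\ell-1}\E_g\big[vv^\top\|v\|_2^{\ell-2}\big].
\end{equation}
This proves the first claim and shows that $\tr Q\ge\theta^\ell$. The second claim is trivial unless $\theta>0$ and $\eta\le c\theta$ for a small $c$, so we assume this. By symmetry we take $i\le K$. Steps 1 to 4 show that, for every fixed unit vector $u$,
\begin{equation}\label{key}
\E\|(W-Q)u\|_2^2\le C\eta^2\theta^{2\ell-2}.
\end{equation}

\emph{Step 1: the bias.}
Let $\delta_b=\langle\cD_b,G\rangle$ and $w=|\sum_{b\ge3}\delta_b|+(\sum_{b\ge3}\delta_b^2)^{1/2}$. By \eqref{Z}, $w\le\beta Z$. If $w>0$ and $z$ is complex with $|z|=1/w$, then
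\[
\prod_{b\ge3}|1+z\delta_b|^2\le\exp\Big(2\,{\rm Re}(z)\sum_{b\ge3}\delta_b+|z|^2\sum_{b\ge3}\delta_b^2\Big)\le e^2 .
\]
By Cauchy's estimate, the $j$-th elementary symmetric polynomial in $(\delta_b)_{b\ge3}$ is at most $ew^j$ in absolute value. (Bounds of this kind appear in Gopalan and Yehudayoff, 2020.) Now $\E W$ is \eqref{W} evaluated at the means. Expanding $\prod_{b\ge3}(x+\delta_b)$ and using \eqref{Z}, \eqref{equiv} and H\"older's inequality,
\begin{equation}\label{bias}
\|\E W-Q\|_\op\le C\beta\theta\,\E_g[Z^2x^{\ell-2}]+C\theta^2\sum_{j=1}^{\ell-2}\beta^j\,\E_g\big[Z^{j+2}|x|^{\ell-2-j}\big]\le C\beta\theta^{\ell-1}.
\end{equation}

\emph{Step 2: expansion of the variance.}
For nonempty $S\subseteq\{1,\dots,\ell\}$, let $W_S$ be \eqref{W} with $\widetilde\cY_b$ replaced by its centered part for $b\in S$ and by its mean for $b\notin S$. Then $W-\E W=\sum_SW_S$, and the vectors $W_Su$ are uncorrelated.

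The vector $W_Su$ is linear in the tensor product of the centered blocks. The covariance of that product is at most $\odot_{b\in S}(\gamma_b\Gamma)$. For an upper bound we may thus take the covariances equal to $\gamma_b\Gamma$. Let $g'$ be an independent copy of $g$, and mark functions of $g'$ with a prime. Then
\begin{equation}\label{replica}
\E\|W_Su\|_2^2\le\Big(\prod_{b\in S}\gamma_b\Big)\,\E_{g,g'}\Big[F_S\prod_{b\in S}k_b\Big].
\end{equation}
Here $F_S$ is the product over $b\notin S$ of the signal factors. For $b=1$, $b=2$ and $b\ge3$ these are, respectively,
\[
v(\Theta+\cD_1)^\top v'(\Theta+\cD_1),\qquad
\{u^\top v(\Theta+\cD_2)\}\{u^\top v'(\Theta+\cD_2)\},\qquad
(x+\delta_b)(x'+\delta_b').
\]
With $\zeta_m=g_m^\top g_m'$ and $\alpha_m=g_m^\top P_mg_m'$, the noise factor for $b\ge3$ is
\begin{equation}\label{kb}
k_b=\Big(\sigma^2\prod_{m\le K}\zeta_m+\nu^2\prod_{m\le K}\alpha_m\Big)\Big(\sigma^2\prod_{m>K}\zeta_m+\nu^2\prod_{m>K}\alpha_m\Big).
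\end{equation}
The factor $k_1$ is \eqref{kb} with $(\zeta_i,\alpha_i)$ replaced by $(n_i,\tr P_i)$. The factor $k_2$ is \eqref{kb} with $(\zeta_i,\alpha_i)$ replaced by $(1,u^\top P_iu)$.

\emph{Step 3: the noise factors.}
Let $j=|S|$ and put
\[
\rho_m=1+\sqrt{j\bar n_m}/\ell,\qquad \rho=\prod_{m\le K}\rho_m,\qquad \mu=\sigma^2\rho+\nu^2 .
\]
Since $1\le j\le\ell$, expanding the product and comparing with \eqref{N} gives
\[
\frac{\ell^2\rho^2}j\le2^K\frac{\ell^2}j\prod_{m\le K}\Big(1+\frac{j\bar n_m}{\ell^2}\Big)\le2^K\{\ell^2+N_\ell(\bar n_1,\dots,\bar n_K)\}.
\]
Therefore
\begin{equation}\label{mu}
\mu^2\le\ell^2\mu^2/j\le C\Phi .
\end{equation}

Let $\mathcal G$ be the $\sigma$-field generated by all $P_mg_m$ and $P_mg_m'$. The variables $F_S$, $Z$, $Z'$ and $\alpha_m$ are $\mathcal G$-measurable. The variables $\zeta_m-\alpha_m$ are symmetric, and independent of each other and of $\mathcal G$. For even $q\le j$,
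\[
\E(\zeta_m-\alpha_m)^q\le\{q(n_m+q)\}^{q/2}\ell^{-q}\le\rho_m^q .
\]
Odd moments vanish, so the binomial theorem gives
\[
|\E[\zeta_m^q\mid\mathcal G]|\le\{2\max(1,|\alpha_m|)\}^q\rho_m^{2\lfloor q/2\rfloor},\qquad 0\le q\le j .
\]

Expand $\prod_{b\in S}k_b$ into $4^j$ terms. Consider a term that takes the $\sigma^2$ summand $p_1$ times from the first bracket of \eqref{kb} and $p_2$ times from the second. Call it \emph{marked} if $1\in S$ and it takes the $\sigma^2$ summand from the first bracket of $k_1$. Let $q_m$ be its degree in $\zeta_m$. Then $q_m\le p_1$ for $m\le K$ and $q_m=p_2$ for $m>K$. In a marked term, $q_i\le p_1-1$.

The conditional expectation of the term is at most $r_i(4^KZZ')^j\Lambda$ in absolute value, where
\[
\Lambda=n_i^{1\{\text{marked}\}}\,(\sigma^2)^{p_1+p_2}(\nu^2)^{2j-p_1-p_2}\prod_{m\le2K}\rho_m^{2\lfloor q_m/2\rfloor}.
\]
There are three cases.
\begin{itemize}
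\item The term is not marked. Then $\Lambda\le\mu^{2j}$.
\item The term is marked and $p_1$ is even. Then $2\lfloor q_i/2\rfloor\le p_1-2$ and $n_i\le\ell^2\rho_i^2/j$. Hence $\Lambda\le(\ell^2/j)\mu^{2j}$.
\item The term is marked and $p_1$ is odd. The product over $m$ is at most $\rho^{\,p_1-1+2\lfloor p_2/2\rfloor}$. This exponent is even and less than $p_1+p_2\le2j$. Attach each factor $\rho$ to a different factor $\sigma^2$. At least two of the $2j$ factors $\sigma^2$ or $\nu^2$ remain unattached, and one of them is $\sigma^2$. Hence $\Lambda\le n_i\sigma^2(\sigma^2+\nu^2)\mu^{2j-2}\le\Phi\mu^{2j-2}$.
\end{itemize}
Together with \eqref{mu}, this yields
\begin{equation}\label{noise}
\Big|\E\Big[\prod_{b\in S}k_b\Bigm|\mathcal G\Big]\Big|\le(CZZ')^j\times
\begin{cases}\mu^{2j},&1\notin S,\\ \Phi\mu^{2j-2},&1\in S.\end{cases}
\end{equation}

\emph{Step 4: the signal factors and the sum over $S$.}
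If $\ell=2$, put $\bar x=|x|$. If $\ell\ge4$, define $\bar x\ge0$ by
\[
\bar x^2=\frac1{\ell-2}\sum_{b\ge3}(x+\delta_b)^2\le x^2+\frac{2|x|\beta Z+\beta^2Z^2}{\ell-2}.
\]
We may assume $\beta\|Z\|_\ell\le\theta/5$. The triangle inequality in $L^{\ell/2}$ then gives $\|\bar x\|_\ell^2\le\theta^2(1+1/\ell)$.

Let $o=|\{1,2\}\setminus S|$, and let $n=\ell-j-o$ be the number of $b\ge3$ outside $S$. For $n\ge1$, the arithmetic--geometric mean inequality gives
\[
\prod_{b\ge3,\ b\notin S}|x+\delta_b|\le\{(\ell-2)/n\}^{n/2}\bar x^n\le e^{j/2}\bar x^n .
\]
The final bound is trivial for $n=0$. By \eqref{Z} and H\"older's inequality,
\begin{equation}\label{signal}
\E_{g,g'}\big[|F_S|(ZZ')^j\big]\le Ce^j\theta^{2o}\big(\E_g[Z^{j+o}\bar x^n]\big)^2\le C^j\theta^{2\ell-2j}.
\end{equation}

For $j'\le j$, the sum of $\prod_b\gamma_b$ over the subsets of $\{3,\dots,\ell\}$ of size $j'$ is at most
\[
(\ell^2\gamma)^{j'}/j'!\le e^j(\ell^2\gamma/j)^{j'} .
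\]
So the sum of $\prod_{b\in S}\gamma_b$ over all $S$ of size $j$ is at most $4(e\gamma)^j(\ell^2/j)^j$. The sum over those containing $1$ is at most $2(e\gamma)^j(\ell^2/j)^{j-1}$. Combining these bounds with \eqref{replica}, \eqref{mu}, \eqref{noise} and \eqref{signal},
\[
\E\|(W-\E W)u\|_2^2\le\sum_{j=1}^\ell(C\gamma\Phi)^j\theta^{2\ell-2j}\le C\gamma\Phi\,\theta^{2\ell-2}.
\]
With \eqref{bias}, this proves \eqref{key}.

\emph{Step 5: discarding half of the mode.}
Let $\Delta=W-Q$, and let $n'$ be the number of columns of $U$. Then $n'+1-r_i\ge(n_i-r_i+1)/2\ge n_i/(2r_i)$. Since $Q$ has rank at most $r_i$, Weyl's inequality gives
\[
\|(I-UU^\top)W\|_\op\le\sv_{n'+1-r_i}(\Delta)\le\sqrt{2r_i/n_i}\,\|\Delta\|_\F .
\]
Let $u$ run over an orthonormal basis of the range of $P_i$. As $Q=QP_i$,
\[
\tr\{(I-UU^\top)Q\}\le\sum_u\big(\sqrt{2r_i/n_i}\,\|\Delta\|_\F+\|\Delta u\|_2\big).
\]
Summing \eqref{key} over a basis of $\R^{n_i}$ gives $\E\|\Delta\|_\F^2\le Cn_i\eta^2\theta^{2\ell-2}$. Hence $\xi=\tr\{(I-UU^\top)Q\}/\tr Q\in[0,1]$ satisfies $\E\xi\le C\eta/\theta$.

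Reweight the law of $g$ in proportion to $\|v\|_2^\ell$. By \eqref{Q}, the ratio $\|U^\top v\|_2^2/\|v\|_2^2$ has mean $1-\xi$ under this law. Jensen's inequality gives $|\Theta\times_iU^\top|_\ell^\ell\ge(1-\xi)^{\ell/2}\theta^\ell$. Thus $\theta-|\Theta\times_iU^\top|_\ell\le\xi\theta$, and the lemma follows.
\end{proof}

\begin{lemma}\label{search}
Let $\varepsilon$ be as in Theorem \ref{th1} for the halving method and as in Theorem \ref{th2} for the lifting method. In stage $(j,h)$, write $\widetilde\Theta=\Theta_h\times_k(I-\Pi_j)$ and $B=B_{j,h}$. Then $\|B\|_\F\le1$ and, for some $c_0\in[1/C,1]$,
\begin{equation}\label{short}
\E\big(c_0\|\widetilde\Theta\|_\F-\|\mat_k(\widetilde\Theta)B\|_\op\big)_+\le C\varepsilon\lambda_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
(i) \emph{Halving.} Consider a round in sweep $s$, and condition on the labels and on all earlier blocks. By Lemma \ref{blocks}, Lemma \ref{round} applies to $\widetilde\Theta\times_mV_m^\top$ with $\bar n_m=r_m+2^{1-s}d_m$. Compression does not increase $\beta$, so we may compute $\beta$ from the uncompressed $\cD_b$.

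If $\ell\ge4$, the average of $\cD_3,\dots,\cD_\ell$ is the deviation of the merged block, whose weight is at least $\omega_s/2$. Lemma \ref{blocks} therefore gives
\[
\E\gamma\le\frac C{\omega_sT},\qquad \E\beta^2\le\frac{C\kappa^4\ell^2}{\omega_sT}.
\]
Expanding the products in \eqref{N} gives $N_\ell(\bar n_1,\dots,\bar n_K)\le C(2^{-s}N_\ell+1)$. Hence
\[
\Phi\le C\{2^{-s}(\sigma^4N_\ell+\sigma^2\nu^2d_{\max})+(\sigma^4+\kappa^4)\ell^2\}.
\]
Since $\omega_s\ge c\max(2^{-s/2},1/L)$,
\[
\E\eta\le CT^{-1/2}\big\{2^{-s/4}(\sigma^4N_\ell+\sigma^2\nu^2d_{\max})^{1/2}+\ell L^{1/2}(\sigma^4+\kappa^4)^{1/2}\big\}.
\]
The first term is summable in $s$, which is why $N_\ell$ carries no logarithm. Let $\Theta^\circ$ be the compressed signal after the last round. Adding the losses of the $2KL$ rounds shows that $|\widetilde\Theta|_\ell-|\Theta^\circ|_\ell$ is nonnegative with mean at most $C\varepsilon\lambda_k^2$. Also $\|\mat_k(\widetilde\Theta)B\|_\op\ge\|\Theta^\circ\|_\F/r$. Now \eqref{short} follows from \eqref{equiv}.

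(ii) \emph{Lifting.} Symmetric tensors have an orthonormal basis indexed by the multiplicities $(n_a)$ of their indices. In this basis $\partial_{i,a}$ lowers $n_a$ by one and multiplies by $\sqrt{n_a/\ell}$. Hence
\begin{equation}\label{ccr}
\sum_a\partial_{i,a}^\top\partial_{i,a}=I,\qquad \sum_a\partial_{i,a}\partial_{i,a}^\top=\frac{d_i+\ell-1}\ell I .
\end{equation}

Let $\phi_1,\phi_2$ be any unit vectors. The tensor representing $\cZ\mapsto\phi_1^\top H(\cZ)\phi_2$ has entries $\langle\partial_{\mathbf a}\phi_1,\partial_{\mathbf b}\phi_2\rangle$. Here $\partial_{\mathbf a}$ contracts the modes in which $M_{i,a}$ is a transpose, and $\partial_{\mathbf b}$ contracts the others. By \eqref{ccr}, $\sum_{\mathbf a}\|\partial_{\mathbf a}\phi_1\|_2^2=\sum_{\mathbf b}\|\partial_{\mathbf b}\phi_2\|_2^2=1$. So this tensor has Frobenius norm at most one. It follows that $\|B\|_\F\le1$ and $\|H(\cZ)\|_\op\le\|\cZ\|_\F$.

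For unit vectors $u_i$, testing $H(\cZ)$ on products of $u_i^{\otimes\ell}$ and $u_i^{\otimes(\ell-1)}$ gives $\langle\cZ,\otimes_iu_i\rangle$. Thus $\|H(\widetilde\Theta)\|_\op\ge\|\widetilde\Theta\|_\F/r$. The matrix $\mat_k(\widetilde\Theta)B$ has rank at most $r_k$ and trace $\langle\widetilde\Theta,\Omega\rangle$. Therefore
\begin{equation}\label{lift}
r_k\|\mat_k(\widetilde\Theta)B\|_\op\ge\langle\widetilde\Theta,\Omega\rangle\ge\|\widetilde\Theta\|_\F/r-2\|\widehat H-H(\widetilde\Theta)\|_\op .
\end{equation}

Condition on the labels and on $\Pi_j$. We have $H_t=H_t'\odot H_t''$, where the two factors are independent and linear in $\cX_{t-h}$ and $\cX_t$ respectively. Let $m_t=\max(\|\cM_{t-h}\|_\F^2,\|\cM_t\|_\F^2)$. The norm bound above applies equally to each factor. With \eqref{ccr} and Condition A$'$ it gives
\[
\E H_t'H_t'^\top\preceq(m_t+\sigma^2D')I,\qquad \E H_t''H_t''^\top\preceq(m_t+\sigma^2D'')I .
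\]
For the transposes, $D'$ and $D''$ are exchanged. So $\E H_tH_t^\top$ and $\E H_t^\top H_t$ both have norm at most $v_t=(m_t+\sigma^2D')(m_t+\sigma^2D'')$. We have $\max(D',D'')^2\le D'D''(1+d_{\max}/\ell)$ and $\ell D'D''=N_\ell+\ell\le2N_\ell$. Hence
\[
\sum_{t>h}v_t\le2T(\kappa^2+\sigma^2D')(\kappa^2+\sigma^2D'')\le\frac{8T}\ell(\sigma^4N_\ell+\kappa^4d_{\max}).
\]

We use Theorem 3.1 of Minsker (2018), applied to Hermitian dilations. It states that if $H_t$ are independent $n\times n'$ matrices, and $\|\sum_t\E H_tH_t^\top\|_\op$ and $\|\sum_t\E H_t^\top H_t\|_\op$ are at most $V$, then for all $\vartheta,x>0$,
\[
\mathbb P\Big(\Big\|\sum_t\{\vartheta^{-1}\psi(\vartheta H_t)-\E H_t\}\Big\|_\op\ge x\Big)\le2(n+n')\exp(-\vartheta x+\vartheta^2V/2).
\]
The norm inside therefore has mean at most $\{1+\log(2n+2n')\}/\vartheta+\vartheta V/2$.

In our case $V=\sum_{t\in I_b}v_t$. Since $\binom{d_i+\ell-1}{\ell}\le\{e(1+d_i/\ell)\}^\ell$, we have $1+\log(2n+2n')\le C\ell\log(e+d_{\max}/\ell)$. Averaging over the labels and using \eqref{Xi} and Lemma \ref{blocks},
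\[
\E\|\widehat H-H(\widetilde\Theta)\|_\op\le C\sqrt{\Xi/T}+\E\|\cD_b\|_\F\le C\sqrt{\Xi/T}.
\]
With \eqref{lift}, this proves \eqref{short}.
\end{proof}

\noindent{\bf Proof of Theorems \ref{th1} and \ref{th2}.}
Given the labels, the evaluation block of stage $(j,h)$ is independent of $B_{j,h}$. The operator $\Gamma$ is dominated by the one that acts as $(\sigma^2+\nu^2)(\sigma^2I+\nu^2P_k)$ in mode $k$ and as the identity in the other modes. Since $\|B_{j,h}\|_\F\le1$, Lemma \ref{blocks} gives
\begin{equation}\label{ev1}
\E\|Z_{j,h}-\mat_k(\Theta_h)B_{j,h}\|_\F^2\le\frac CT\{\kappa^4+(\sigma^2+\nu^2)(\sigma^2d_k+\nu^2r_k)\}\le C\varepsilon^2\lambda_k^4 .
\end{equation}
The conditional mean of the block is supported on $(P_i)$, so also
\begin{equation}\label{ev2}
\E\|(I-P_k)Z_{j,h}\|_\F^2\le C(\sigma^2+\nu^2)\sigma^2d_k/T\le CR_k^2\lambda_k^4 .
\end{equation}
Let $\mathcal A$ be the event that, in every stage, the positive part in \eqref{short} and the norm in \eqref{ev1} are both at most $c_0\lambda_k^2/4$. Markov's inequality gives $\bP(\mathcal A^c)\le C\varepsilon$. We now work on $\mathcal A$.

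As $\Pi_j$ has rank $m_j$, we have $\|(I-\Pi_j)\boldsymbol\Theta\|_\F\ge\tau_{m_j+1}$. So for some $h$,
\[
\|\Theta_h\times_k(I-\Pi_j)\|_\F\ge h_0^{-1/2}\tau_{m_j+1}\ge\lambda_k^2 .
\]
By the choice of $y_j$, with $c_1=c_0/(2\sqrt{h_0})$,
\begin{equation}\label{pivot}
\|(I-\Pi_j)y_j\|_2\ge c_1\tau_{m_j+1}.
\end{equation}

Write $q=r_k$, $Y_j=(y_1,\dots,y_j)$ and $\vol_m=\sv_1\cdots\sv_m$, with $\vol_0=1$. Restrict the first $j-1$ columns of $Y_j$ to the leading $m_j$ right singular vectors of $Y_{j-1}$. This does not increase any singular value, and it shows that
\[
\vol_{m_j+1}(Y_j)\ge\vol_{m_j}(Y_{j-1})\,\|(I-\Pi_j)y_j\|_2 .
\]
By \eqref{pivot}, the first $q$ steps give $\vol_q(Y_q)\ge c_1^q\tau_1\cdots\tau_q$. Let $s_*=\sv_q(Y_{2q})$. For $j>q$ we have $\sv_q(Y_{j-1})\le s_*$, so each of the last $q$ steps multiplies $\vol_q$ by at least $c_1\tau_q/s_*$.

In the other direction, each $y_j$ is within $\tau_q$ of $\boldsymbol\Theta z_j$ for some $z_j$ with $\|z_j\|_2\le1$. Thus $\sv_m(Y_{2q})\le2\sqrt{2q}\,\tau_m$ for $m\le q$. Comparing the two bounds on $\vol_q(Y_{2q})$,
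\[
c_1^q(c_1\tau_q/s_*)^q\le(2\sqrt{2q})^q,\qquad\text{so}\qquad s_*\ge\frac{c_1^2\tau_q}{2\sqrt{2q}}\ge c\lambda_k^2 .
\]
The projections $\widehat P_k$ and $P_k$ have the same rank. Hence, on $\mathcal A$,
\[
\|\widehat P_k-P_k\|_\op^2=\|(I-P_k)\widehat P_k\|_\op^2\le\frac{\|(I-P_k)Y_{2q}\|_\op^2}{s_*^2}\le\frac C{\lambda_k^4}\sum_{j,h}\|(I-P_k)Z_{j,h}\|_\F^2 .
\]
Now \eqref{ev2} gives \eqref{main}. The bound on the expected error follows from $R_k\le C\varepsilon$ and $\|\widehat P_k-P_k\|_\op\le1$. \hfill$\square$

\medskip\noindent{\bf Proof of Corollaries \ref{c1} and \ref{c2}.}
In all cases $T\to\infty$. By the ergodic theorem, $\lambda_k/\lambda$, $\nu/\lambda$ and $\kappa/\lambda$ converge almost surely to positive constants. For $\ell\le p$ we have $p\le d/\ell^{K-1}$ and, by \eqref{N}, $N_\ell\le2^Kd/\ell^{K-1}$. The hypotheses of Corollary \ref{c2} therefore give $\varepsilon\to0$ and $R\to0$, and \eqref{main} applies.

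In Corollary \ref{c1}, the first term of \eqref{eps} is eventually at most a constant times $1/(a\ell^{K-1})$. For fixed $\ell$ the other terms tend to zero. Indeed, $d\ge p^2$ gives $\sigma^2p/(\lambda^2T)\le(aT)^{-1/2}$, and both $L^3/d$ and $L^3/T$ vanish. The same bounds give $R\to0$. Choose $\ell$ so that $\limsup C\varepsilon\le\alpha/2$, and apply Markov's inequality to the second part of \eqref{main}. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{th3}.}
Let $M$ be the whole signal array and $M'$ an independent copy. We use Theorem 2.6 of Kunisky, Wein and Bandeira (2022). It states that the projection in $L^2(\mathbb P_0)$ of $d\mathbb P_1/d\mathbb P_0$ onto polynomials of degree at most $2\ell$ has squared norm
\[
\sum_{n=0}^{2\ell}\frac{\E\langle M,M'\rangle^n}{n!\,\sigma^{2n}}.
\]
Here $\langle M,M'\rangle=\lambda^2\langle f,f'\rangle\prod_m\langle u_m,u_m'\rangle$, so the odd terms vanish. The covariance matrix of $f$ has norm at most $3$. Hence, for $1\le j\le\ell\le T$,
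\[
\E\langle f,f'\rangle^{2j}\le(2j-1)!!\,9^j(3T)^j,\qquad
\E\langle u_m,u_m'\rangle^{2j}=\prod_{n=0}^{j-1}\frac{2n+1}{d_m+2n}\le\Big(\frac2{1+d_m/j}\Big)^j .
\]
Moreover $(2j-1)!!/(2j)!\le\{e/(2j)\}^j$ and $j\prod_m(1+d_m/j)\ge N_j\ge N_\ell$. As $27e/2<37$, the term $n=2j$ is at most $\delta^j$. The squared norm is therefore at most $1+\delta/(1-\delta)$. The claim follows from Cauchy--Schwarz applied to $\varphi-\E_0\varphi$. \hfill$\square$

\end{document}
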